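# How Much Coordinate Coupling Can Any Gradient Method Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

On time-varying quadratics with a common minimizer, cautious momentum is known to accelerate when the relative off-diagonal coupling $\rho$ is at most a small multiple of $\kappa^{-1/2}$, where $\kappa$ is the diagonal curvature ratio. We determine the complexity of this problem over all gradient methods. Put $B=\rho^2\kappa/(1-\rho^2)$. Every method needs at least $2B\log(1/\varepsilon)$ gradient evaluations to reach relative error $\varepsilon$, even if it is randomized and the Hessians are fixed in advance. Conversely, $(2+o(1))B\log(1/\varepsilon)$ evaluations suffice in every dimension as $B/\log^2(2\kappa)\to\infty$. A simple coordinatewise clipping rule needs $O((B+\log(2\kappa))\log(1/\varepsilon))$ evaluations. The coupling threshold for square-root acceleration is therefore $\Theta(\kappa^{-1/4})$, and at coupling $\kappa^{-1/2}$ the dependence on $\kappa$ is at most logarithmic. For nearly block-diagonal Hessians with largest block $b$ in dimension $d$, and $\rho\le1/2$, the complexity is $\min\{d,\kappa,b+\rho^2\kappa\}\log(1/\varepsilon)$ up to a factor $O(\log^2\kappa)$. All upper bounds extend to nonquadratic losses.

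## 1 Introduction

Coordinatewise optimizers depend on the basis in which they run. One proposed explanation for their success is that the Hessians of neural networks are close to block diagonal in that basis (Zhang et al., 2024). These Hessians also change between steps, so a preconditioner learned at one step may be useless at the next.

Anonymous (2026) introduced a model with both features. The objectives are quadratics with a common minimizer. Their Hessians vary arbitrarily, with diagonal entries in $[\mu,L]$ and relative off-diagonal norm at most $\rho$. Write $\kappa=L/\mu$. That paper shows that a fixed tuning of cautious momentum (Liang et al., 2026) needs $O(\sqrt\kappa\log(2+\kappa)\log(1/\varepsilon))$ evaluations if $\rho\sqrt\kappa\le373/2000$. For large $\kappa$, the same tuning can diverge if $\rho\sqrt\kappa\ge2/5$. Linear methods with predetermined coefficients need $\Theta(\kappa\log(1/\varepsilon))$ evaluations, even at $\rho=0$.

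These results show that a coordinatewise nonlinearity helps. They do not say whether the rate $\sqrt\kappa$ and the threshold $\kappa^{-1/2}$ belong to the problem or only to that optimizer.

**Main question.** *Under arbitrary changes in curvature, what is the best rate that any gradient method can guarantee at a given level of coordinate coupling?*

### 1.1 Our Contributions

Theorem 2.1 answers this question in terms of the single quantity $B=\rho^2\kappa/(1-\rho^2)$.

1. **A simple method of optimal order.** A clipping rule with two buffers per coordinate needs $O((B+\log(2\kappa))\log(1/\varepsilon))$ evaluations. Wherever the guarantee for cautious momentum applies, this removes its factor $\sqrt\kappa$.
2. **The minimax rate, with its leading constant.** No method can use fewer than $2B\log(1/\varepsilon)$ evaluations. A second method matches this bound asymptotically once $B$ dominates $\log^2(2\kappa)$.
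3. **Blocks and finite dimension.** Arbitrary curvature inside blocks of size $b$ adds only $O(b\log^2(2\kappa))$ to the coefficient of $\log(1/\varepsilon)$. For $\rho\le1/2$, we obtain matching bounds, up to logarithms, for every dimension and every partition.

### 1.2 Related Work

**Coordinatewise rules.** Rprop grows and shrinks each step according to successive gradient signs (Riedmiller & Braun, 1993). AdaBound confines coordinatewise learning rates to an interval (Luo et al., 2019). Our clipping rule combines these two ideas. Its analysis follows the plan of Anonymous (2026): prove scalar estimates that tolerate perturbations, then sum them using the coupling bound. The scalar estimates themselves are different.

**Diagonal structure in fixed objectives.** Multidimensional backtracking competes with the best fixed diagonal preconditioner, at a dimension-dependent cost (Kunstner et al., 2023). Das et al. (2024) and Zhang et al. (2024) analyze Adam on quadratics with diagonally dominant or block-diagonal Hessians. In our setting, no fixed preconditioner need be useful.

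**Limits on acceleration.** Gradient descent is exactly optimal under a restricted secant inequality and an upper error bound (Guille-Escuret et al., 2022). That class is rotation invariant, so it cannot distinguish levels of coupling. Our deterministic lower bounds use resisting oracles (Nemirovski & Yudin, 1983). For randomized methods, we hide a low-rank matrix in Gaussian noise, an idea used for eigenvector query bounds by Simchowitz et al. (2018).

**Cutting planes and exponential weights.** Our second method queries the mean of a log-concave density in each block. This idea underlies the center-of-gravity method (Levin, 1965) and exponentially weighted online optimization (Hazan et al., 2007). Here an individual cut can be wrong, and all blocks share one error budget. We express that budget by quadratic constraints, in the spirit of Lessard et al. (2016).

## 2 Coordinate coupling and main results

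### 2.1 Problem setting and algorithm

Fix $0<\mu<L$, $\rho\in[0,1)$, and a partition $\mathcal P$ of $d$ coordinates whose largest block has size $b$. A symmetric matrix $H_t$ is *admissible* if

$$H_t=D_t+F_t,\qquad \mu I\preceq D_t\preceq LI,\qquad \|D_t^{-1/2}F_tD_t^{-1/2}\|_{\rm op}\le\rho, \tag{2.1}$$

where $D_t$ is symmetric and block diagonal for $\mathcal P$. The model of Anonymous (2026) has $b=1$ and also requires $\operatorname{diag}F_t=0$. Our upper bounds do not need that requirement, and our lower bounds for $b=1$ satisfy it. Throughout, vector norms are Euclidean, $0<\varepsilon\le1/2$, and

$$\kappa=L/\mu,\qquad \sigma=1-\rho^2,\qquad B=\rho^2\kappa/\sigma.$$

A method knows $\mu,L,\rho,\mathcal P$ and an initial point $x_{\rm in}$. At time $t=0,\dots,T-1$, it chooses any point $x_t$ using its past observations and receives

$$g_t=H_t(x_t-x^\star).$$

It then outputs $x_T$, and *succeeds* if $\|x_T-x^\star\|\le\varepsilon\|x_{\rm in}-x^\star\|$. Let $T_\varepsilon(\mathcal P)$ be the least $T$ for which some deterministic method succeeds for every $x^\star$ and every admissible sequence. Let $T_\varepsilon^{(b)}$ be its supremum over all dimensions and all partitions with blocks of size at most $b$.

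For $b=1$, we propose *gated clipping*. Start from $x_0=x_{\rm in}$ and $u_{-1}=w_{-1}=0$. Put $h_t=\eta g_t$ and apply, separately in each coordinate,

$$\begin{aligned}
w_t&=\tfrac14w_{t-1}+h_t^2+u_{t-1}^2\,\mathbf 1\{Mh_tu_{t-1}\ge u_{t-1}^2\},\\
u_t&=\operatorname{sign}(h_t)\min\{M|h_t|,\sqrt{w_t}\},\qquad x_{t+1}=x_t-u_t.
\end{aligned} \tag{2.2}$$

The gate opens when the long step $Mh_t$ would continue the previous step and be at least as large. The parameters are

$$\eta=\frac1{16L},\qquad M=\max\Big\{1,\min\Big\{\kappa,\frac1{20\rho^2}\Big\}\Big\}, \tag{2.3}$$

with $M=\kappa$ when $\rho=0$.

### 2.2 Main result

**Theorem 2.1 (Gradient complexity under coordinate coupling).** *There are universal constants $c,C>0$ such that the following hold.*

(i) **Gated clipping.** *For $b=1$, every dimension, every admissible sequence and every $t\ge0$, the iterates (2.2)–(2.3) satisfy*
$$\|x_t-x^\star\|\le2\exp\Big[-\frac{t}{C(B+\log(2\kappa))}\Big]\|x_0-x^\star\|.$$

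(ii) **Sharp upper bound.** *For every $\gamma>0$, there is $C_\gamma$, depending only on $\gamma$, such that*
$$T_\varepsilon^{(b)}\le\big[(2+\gamma)B+C_\gamma\,b\log^2(2\kappa)\big]\log(1/\varepsilon).$$

(iii) **Lower bound for all methods.** *Let $\rho>0$ and $q=\sqrt{B/(1+B)}$. For every deterministic $T$-query method, there is an instance with $b=1$ and $d=2(T+1)(2T+3)$ on which the relative error is at least $q^T$. Hence*
$$T_\varepsilon^{(b)}\ge\frac{2\log(1/\varepsilon)}{\log(1+1/B)}\ge2B\log(1/\varepsilon).$$
*If $\varepsilon<q^T$ and $\beta>0$, then in all sufficiently large dimensions, every randomized $T$-query method succeeds with probability less than $\beta$ on some instance with $b=1$ that is fixed in advance.*

(iv) **Every dimension and partition.** *If $\kappa\ge12$ and $\rho\le1/2$, then, with $Q=\min\{d,\kappa,b+\rho^2\kappa\}$,*
$$cQ\log(1/\varepsilon)\le T_\varepsilon(\mathcal P)\le CQ\log^2(\kappa)\log(1/\varepsilon).$$

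### 2.3 Consequences of the main result

By parts (i) and (iii), the dimension-free rate $O(\sqrt\kappa\log(1/\varepsilon))$ is attainable for $b=1$ exactly when $\rho=O(\kappa^{-1/4})$. The table gives the full picture as $\kappa\to\infty$.

| Coupling | $T^{(1)}_\varepsilon/\log(1/\varepsilon)$ |
|---|---|
| $\rho=O(\kappa^{-1/2})$ | $O(\log\kappa)$ |
| $\rho=\kappa^{-a}$, $0<a<1/2$ | $(2+o(1))\,\kappa^{1-2a}$ |
| fixed $\rho\in(0,1)$ | $(2+o(1))\,\rho^2\kappa/(1-\rho^2)$ |

The first row includes couplings at which the cautious tuning of Anonymous (2026) diverges. The last row shows that any fixed positive coupling forces linear dependence on $\kappa$.

The upper bounds hold along every trajectory, so $H_t$ may depend on $x_t$. This gives the following extension, proved in Section 4.3.

**Corollary 2.2 (Nonquadratic losses).** *Let $g_t=\nabla f_t(x_t)$, where each $f_t$ is $C^2$ with an admissible Hessian at every point. If the $f_t$ have a common minimizer, all upper bounds in Theorem 2.1 hold. Without a common minimizer, if $b=1$ and $\rho^2\le1/20$, gated clipping satisfies, for every $z$ and $T$,*
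$$\sum_{t=1}^T\|x_t-z\|^2\le C(B+\log(2\kappa))\|x_0-z\|^2+\frac{1920}{\mu^2}\sum_{t=0}^T\|\nabla f_t(z)\|^2.$$

## 3 How coupling affects the available information

### 3.1 The diagonal case

If $b=1$ and $\rho=0$, each gradient sign tells us on which side of $x_i^\star$ the query lies. All coordinates can run a binary search at once, whatever the curvatures do. Thus $\sqrt\kappa$ is not a barrier. The difficulty is to keep such a search stable when some signs are wrong.

### 3.2 Coupling can hide most of the error

Take $\mu=1$ and
$$H=\begin{pmatrix}\kappa&-\rho\sqrt\kappa\\-\rho\sqrt\kappa&1\end{pmatrix},\qquad x-x^\star=\begin{pmatrix}1\\ \rho\sqrt\kappa\end{pmatrix}.$$
The second gradient coordinate vanishes. One unit of squared error in a stiff coordinate conceals $\rho^2\kappa$ units in a flat one. If a different coordinate is stiff at every step, each response need expose only a fraction $1/(1+\rho^2\kappa)$ of the remaining squared error.

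### 3.3 Proof ideas

Gated clipping uses learning rates between $\eta$ and $M\eta$. With $M$ of order $\rho^{-2}$, the gain from short correct steps covers the loss from long incorrect ones. The buffer $w_t$ limits overshoot. Section 4 uses one potential for stability and another to count the steps at which the buffer is too small.

Section 5 shows that each block may weight its gradient information separately, even with weights that depend on $x^\star$. Each block accumulates the resulting inequalities in a convex function. Outside a small number of rounds, this function gains strong convexity at rate almost $1/B$.

Section 6 iterates the concealment in Section 3.2 and optimizes it.

## 4 Proof of convergence for gated clipping

We first consider one coordinate. Let $e_t=x_t-x^\star$, and let $h_t$ be an arbitrary real sequence driving (2.2). Set $\alpha=\eta\mu=1/(16\kappa)$. For any scaled curvatures $a_t\in[\alpha,1/16]$, define

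$$r_t=\frac{(h_t-a_te_t)^2}{a_t}=\frac{h_t^2}{a_t}+a_te_t^2-2h_te_t. \tag{4.1}$$

Write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. Put

$$P_t=(u_te_t)_+,\qquad y_0=0,\qquad y_{t+1}=\tfrac14w_t+P_t,$$
$$U_t=e_t^2+\tfrac32y_t,\qquad S_t=y_{t+1}+Mr_t.$$

The step $u_t$ has the sign of $h_t$, and $|h_t|\le|u_t|\le M|h_t|$.

### 4.1 A Lyapunov inequality for arbitrary gradients

**Lemma 4.1.** *For every $t\ge0$,*
$$U_{t+1}-U_t\le-\tfrac14S_t-\tfrac18a_te_t^2+\tfrac54Mr_t.$$

*Proof.* Let $n_t=(h_te_t)_-$. By (4.1), $n_t\le r_t/4$.

If the gate is open and $u_{t-1}\ne0$, then $u_{t-1}=\vartheta Mh_t$ for some $\vartheta\in(0,1]$. Since $u_{t-1}=e_{t-1}-e_t$,
$$u_{t-1}^2=u_{t-1}e_{t-1}-u_{t-1}e_t\le P_{t-1}+Mn_t.$$
Thus $w_t\le y_t+Mn_t+h_t^2$ in all cases. Also $e_{t+1}^2\le e_t^2-2P_t+2Mn_t+w_t$. Therefore

$$\begin{aligned}
U_{t+1}+\tfrac12y_{t+1}&=e_{t+1}^2+2P_t+\tfrac12w_t\\
&\le e_t^2+2Mn_t+\tfrac32w_t\le U_t+\tfrac78Mr_t+\tfrac32h_t^2.
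\end{aligned} \tag{4.2}$$

By (4.1) and $a_t\le1/16$,
$$y_{t+1}\ge P_t\ge h_te_t\ge\tfrac12a_te_t^2+8h_t^2-\tfrac12r_t.$$
Apply this to half of the term $\frac12y_{t+1}$ in (4.2). Since $M\ge1$, we get $U_{t+1}-U_t\le-\frac14y_{t+1}-\frac18a_te_t^2+Mr_t$, which is the claim. □

### 4.2 Counting slow steps

Let $\omega=M\alpha/4$, so that $\omega\le1/64$.

**Lemma 4.2.** *For $0\le s<T$,*
$$\sum_{t=s+1}^Te_t^2\le10(\log M)\,e_s^2+\frac{48}\omega\sum_{t=s}^TS_t.$$

*Proof.* Call step $t$ *slow* if $h_te_t>\alpha e_t^2/2$ and $|u_t|<\omega|e_t|$. If the first condition fails, then $r_t\ge\alpha e_t^2/4$. If only the second fails, then $P_t\ge\omega e_t^2$. Hence

$$\omega e_t^2\le P_t+Mr_t\qquad\text{whenever $t$ is not slow.} \tag{4.3}$$

Let $\lambda_t$ be the projection of $\log(\omega^2e_t^2/w_t)$ onto $[0,2\log M]$. We take $\lambda_t=0$ if $e_t=0$, and $\lambda_t=2\log M$ if $w_t=0\ne e_t$. Define $\Psi_t=\lambda_te_t^2$.

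*Two consecutive slow steps.* At a slow step, $M|h_t|>2\omega|e_t|>|u_t|$, so $u_t^2=w_t$. Together with $w_t\ge h_t^2$, this gives $1<\omega^2e_t^2/w_t<M^2/4$. The projection is therefore inactive.

Suppose $t$ and $t+1$ are both slow. Then $e_{t+1}$ has the sign of $e_t$, and $|e_t|/2<|e_{t+1}|<|e_t|$. Thus $h_{t+1}$ has the sign of $u_t$, and $M|h_{t+1}|>2\omega|e_{t+1}|>|u_t|$. The gate opens, so $w_{t+1}\ge\frac54w_t$ and $\lambda_{t+1}\le\lambda_t-\log(5/4)$. Consequently,

$$\Psi_{t+1}\le\Psi_t-\tfrac15e_{t+1}^2. \tag{4.4}$$

*Arbitrary steps.* We claim that always

$$\Psi_{t+1}\le\Psi_t+3e_{t+1}^2. \tag{4.5}$$

Assume $\lambda=\lambda_{t+1}>0$, since otherwise this is immediate. Then
$$u_t^2\le w_t\le4w_{t+1}\le\zeta^2e_{t+1}^2,\qquad \zeta=2\omega\exp(-\lambda/2)\le\tfrac1{32}.$$
Hence $|e_t|\ge(1-\zeta)|e_{t+1}|$, and
$$\omega^2e_t^2/w_t\ge\tfrac14(1-\zeta)^2\exp(\lambda)\ge\exp(\lambda-2).$$
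It follows that
$$\Psi_t\ge(1-2\zeta)(\lambda-2)_+\,e_{t+1}^2\ge(\lambda-2-2\zeta\lambda)e_{t+1}^2.$$
Since $2\zeta\lambda\le1$, this proves (4.5).

*Summation.* If $t+1$ is not slow, (4.3) gives $\omega e_{t+1}^2\le S_{t+1}$. If $t$ is not slow, it gives $\omega e_{t+1}^2\le2\omega e_t^2+2\omega w_t\le2S_t$. Use (4.5) in these two cases and (4.4) otherwise. For every $t$, we obtain
$$e_{t+1}^2\le5(\Psi_t-\Psi_{t+1})+\frac{16}\omega(2S_t+S_{t+1}).$$
Now sum over $t$, using $0\le\Psi_t\le2(\log M)e_t^2$. □

### 4.3 Summing over coordinates

*Proof of Theorem 2.1(i).* First let $\rho^2\le1/20$, so that $M\rho^2\le1/20$. Take $a_{t,i}=\eta(D_t)_{ii}$, and let a bar denote a sum over coordinates. By (2.1),

$$\bar r_t=\eta\|D_t^{-1/2}F_te_t\|^2\le\rho^2\sum_ia_{t,i}e_{t,i}^2. \tag{4.6}$$

Lemma 4.1 gives $\bar U_{t+1}\le\bar U_t-\bar S_t/4$. Thus $\bar U_t$ is nonincreasing and $\sum_{t\ge s}\bar S_t\le4\bar U_s$. Lemma 4.2 and $\bar y_{t+1}\le\bar S_t$ now yield

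$$\sum_{t>s}\bar U_t\le\Gamma\bar U_s,\qquad \Gamma=6+10\log M+\frac{192}\omega=O(B+\log(2\kappa)).$$

The last estimate uses $1/\omega=64\kappa/M\le64(1+20\rho^2\kappa)$. By monotonicity, $\bar U_{s+n}\le\bar U_s/4$ for $n=\lceil4\Gamma\rceil$. Since $\bar U_0=\|e_0\|^2$ and $\bar U_t\ge\|e_t\|^2$, we conclude that $\|e_t\|\le2^{-\lfloor t/n\rfloor}\|e_0\|$.

If $\rho^2>1/20$, then $M=1$, and (2.2) is gradient descent with step $\eta$. It contracts the error by $1-(1-\rho)/(16\kappa)$ per step. In this range $\kappa/(1-\rho)\le40B$. □

*Proof of Corollary 2.2.* The coupling bound is equivalent to $(1-\rho)D_t\preceq H_t\preceq(1+\rho)D_t$, so admissible matrices form a compact convex set. Integrating the Hessian from $z$ to $x_t$ gives $g_t=H_t(x_t-z)+\nabla f_t(z)$ with $H_t$ admissible. Taking $z=x^\star$ proves the first assertion.

For general $z$, put $e_t=x_t-z$ and replace (4.6) by
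$$\bar r_t\le2\rho^2\sum_ia_{t,i}e_{t,i}^2+\frac{2\eta}\mu\|\nabla f_t(z)\|^2.$$
Lemma 4.1 gives $\sum_{t\le T}\bar S_t\le4\|e_0\|^2+(10M\eta/\mu)\sum_{t\le T}\|\nabla f_t(z)\|^2$. Substitute this into Lemma 4.2 with $s=0$. □

## 5 Proof of the sharp upper bound

Fix $\delta\in(0,1/4]$ and put $\theta=1-\delta$. Appendix A chooses constants $c_1,c_2\in(0,1)$ that depend only on $\delta$. Define

$$K=2+b\log\Big(2+\frac{16\kappa^5}{c_2}\Big),\qquad n_0=2+\frac{2K}{c_2}\log\frac{4\kappa^5}{(c_1c_2\delta)^2},\qquad N=\lceil n_0/\delta\rceil.$$

Then $N=O_\delta(b\log^2(2\kappa))$, and $N$ does not depend on $\rho$. Until Section 5.4, assume

$$\sigma\ge\delta,\qquad N\le\delta B. \tag{5.1}$$

Set $m=\sigma/\rho^2=\kappa/B$. These assumptions give $K\le N\le\kappa$, $m\le\kappa$, and $m/(1+m)=\sigma\ge\delta$.

### 5.1 An inequality with a free weight in each block

In this section, $h_t=g_t/L$. For one block, with its index suppressed, define functions of a candidate minimizer $z$ by

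$$\ell_t(z)=\langle h_t,z-x_t\rangle,\qquad
\phi_{t,\nu}(z)=\|h_t\|^2+2(1+m\nu)\ell_t(z)+\frac{\nu(2-\nu)}B\|z-x_t\|^2.$$

**Lemma 5.1.** *With $k$ indexing the blocks, every admissible response satisfies*
$$\sum_k\max_{0\le\nu\le2}\phi^{(k)}_{t,\nu}(x^\star_k)\le0.$$

*Proof.* In one block, write $g$, $D$ and $e=x-x^\star$ for the corresponding components, and let $\|v\|_A^2=v^\top Av$. By (2.1), the numbers
$$\Delta=\|g-De\|_{D^{-1}}^2-\rho^2\|e\|_D^2$$
have a nonpositive sum over blocks. Expanding the squares shows that, for every $\nu$,
$$\Delta=\sigma\|g-(1-\nu)De\|_{D^{-1}}^2+\rho^2\|g\|_{D^{-1}}^2-2(\rho^2+\sigma\nu)\langle g,e\rangle+\sigma\nu(2-\nu)\|e\|_D^2.$$
For $\nu\in[0,2]$, drop the first term and use $\mu I\preceq D\preceq LI$. This gives $\Delta/(\rho^2L)\ge\phi_{t,\nu}(x^\star)$. □

### 5.2 The method in one block

The method runs in epochs of $N$ rounds. All blocks act in parallel, so a round costs one gradient evaluation. We describe one block in an epoch that starts at $x_0$.

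Initialize $W_0(z)=\|z-x_0\|^2$ and $\tau_0=0$. If $\tau_t=0$, query $x_t=x_0$. Otherwise, let $\mathbb E_t$ denote expectation under the density proportional to $\exp(-W_t/\tau_t)$, and query $x_t=\mathbb E_tz$.

Round $t$ is *light* if $h_t=0$, or if $\tau_t>0$ and $(1+m)\mathbb E_t|\ell_t|\le c_1\tau_t$. Otherwise it is *heavy*. Set

$$\psi_t=\begin{cases}
\|h_t\|^2+2(1+m)\ell_t+2\delta m|\ell_t|+\dfrac{1-\delta^2}B\|z-x_t\|^2,&t\text{ light},\\[4pt]
\|h_t\|^2+2\ell_t+4m(\ell_t)_+,&t\text{ heavy}.
\end{cases}$$

These two expressions equal $\max\{\phi_{t,1-\delta},\phi_{t,1+\delta}\}$ and $\max\{\phi_{t,0},\phi_{t,2}\}$, respectively. Update

$$W_{t+1}=W_t+\theta\psi_t,\qquad \tau_{t+1}=\tau_t+\frac{c_2}K\big(\|h_t\|^2+\tau_t\mathbf 1\{t\text{ heavy}\}\big). \tag{5.2}$$

Each $W_t-\|z\|^2$ is convex. The variance inequality of Brascamp & Lieb (1976) implies that, for any $W$ with this property and any $\tau>0$,

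$$\operatorname{Cov}(z)\preceq(\tau/2)I\quad\text{under the density proportional to }\exp(-W/\tau). \tag{5.3}$$

Let $G=\max_{t<N}\|h_t\|$ in this block. Appendix A proves the following estimate.

**Lemma 5.2.** *For every sequence of responses, $\min W_N\ge c_2G^2/2$.*

### 5.3 Contraction over an epoch

Heavy rounds add no strong convexity. We show that all but $n_0$ of them can be repaired at the end of the epoch. Call a heavy round *negligible* if $\|h_t\|^2\le c_2\delta^2G^2/(2\kappa^2)$.

**Lemma 5.3.** *At most $n_0$ heavy rounds are not negligible.*

*Proof.* After the first such round, $\tau\ge c_2^2\delta^2G^2/(2\kappa^3)$, because $K\le\kappa$. Every later heavy round multiplies $\tau$ by at least $1+c_2/K$. At a heavy round with $\tau_t>0$, (5.3) gives
$$c_1\tau_t<(1+m)\mathbb E_t|\ell_t|\le2\kappa G\sqrt{\tau_t/2},$$
so $\tau_t<2\kappa^2G^2/c_1^2$. The ratio of these bounds on $\tau$ is $4\kappa^5/(c_1c_2\delta)^2$. Since $\log(1+c_2/K)\ge c_2/(2K)$, the count follows. □

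In a heavy round, Young's inequality and $m=\kappa/B$ give

$$\phi_{t,1}-\psi_t=\frac{\|z-x_t\|^2}B-2m|\ell_t|\ \ge\ \frac{1-\delta^2}B\|z-x_t\|^2-\frac{\kappa^2\|h_t\|^2}{B\delta^2}=:R_t(z).$$

Define $\widehat W=W_N+\theta\sum_{t\text{ negligible}}R_t$. The block outputs the minimizer $\widehat x$ of $\widehat W$.

Since $N\le B$, the constants subtracted in this sum total at most $c_2G^2/2$. Lemma 5.2 therefore gives $\widehat W\ge0$. By Lemma 5.3, at least $(1-\delta)N$ rounds contribute a quadratic term to $\widehat W$. Strong convexity and the definitions of $\psi_t$ and $R_t$ give, for every $z$,

$$\Big(1+\frac{\theta^3N}B\Big)\|z-\widehat x\|^2\le\widehat W(z)\le\|z-x_0\|^2+\theta\sum_{t<N}\max_{0\le\nu\le2}\phi_{t,\nu}(z).$$

Set $z=x_k^\star$ in each block, sum over blocks, and apply Lemma 5.1. For the full vectors,

$$\|\widehat x-x^\star\|^2\le\frac{\|x_0-x^\star\|^2}{1+\theta^3N/B}\le\exp(-\theta^4N/B)\,\|x_0-x^\star\|^2. \tag{5.4}$$

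The last step uses $\log(1+s)\ge(1-\delta)s$ for $0\le s\le\delta$.

### 5.4 Completing the upper bound

Start each epoch at the previous output. Under (5.1), inequality (5.4) shows that $N+2\theta^{-4}B\log(1/\varepsilon)$ evaluations suffice.

To remove (5.1), first increase $\rho$, if necessary, until $B$ becomes $B'=\max\{B,N/\delta\}$. This only enlarges the admissible class. If now $\sigma\ge\delta$, the bound above applies with $B'$.

If instead $\sigma<\delta$, use gradient descent. Every admissible Hessian has spectrum in $[(1-\rho)\mu,(1+\rho)L]$, and the ratio of these endpoints is
$$\kappa'=B'(1+\rho)^2/\rho^2\le4B'/\theta.$$
The optimal constant step contracts the error by $(\kappa'-1)/(\kappa'+1)\le\exp(-2/\kappa')$.

In both cases,
$$T_\varepsilon^{(b)}\le N+2\theta^{-4}(B+N/\delta)\log(1/\varepsilon).$$
Choosing $\delta$ with $2\theta^{-4}\le2+\gamma$ proves Theorem 2.1(ii). □

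## 6 Proof of the lower bound

### 6.1 Hessians that reveal one direction at a time

Normalize $\mu=1$ and $x_{\rm in}=0$. Divide the coordinates of $\mathbb R^p$, where $p=(T+1)n$, into groups $0,\dots,T$ of size $n$. Let $v_t$ be a unit vector supported on group $t$. Define unit vectors
$$z_T=v_T,\qquad z_t=\sqrt{1-q^2}\,v_t+qz_{t+1}\quad(t<T).$$
Then, for $t<T$,
$$z_0=\bar z_t+q^{t+1}z_{t+1},\qquad \bar z_t=\sqrt{1-q^2}\sum_{s\le t}q^sv_s.$$

Let $A_t$ be diagonal, with entries $\kappa$ on group $t$ and $1$ elsewhere. Put
$$E_t=\rho^2\big(v_tv_t^\top-z_{t+1}z_{t+1}^\top\big)-\rho\sqrt\sigma\big(v_tz_{t+1}^\top+z_{t+1}v_t^\top\big),\qquad J_t=A_t^{1/2}E_tA_t^{1/2}.$$
On the span of the orthonormal pair $(v_t,z_{t+1})$, the matrix $E_t$ is $\rho$ times a reflection. Hence $\|E_t\|_{\rm op}=\rho$.

The components of $A_t^{1/2}z_0$ along this pair are $q^{t+1}(\sqrt\sigma/\rho,\,1)$, because $\sqrt{1-q^2}/q=B^{-1/2}$. The matrix $E_t$ maps this vector to $q^{t+1}(0,-1)$. Thus $J_tz_0=-q^{t+1}z_{t+1}$, and

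$$(A_t+J_t)z_0=A_t\bar z_t. \tag{6.1}$$

The right side involves only $v_0,\dots,v_t$.

### 6.2 Deterministic methods

Take $n=2T+3$, work in $\mathbb R^{2p}$, and set
$$x^\star=(z_0,z_0),\qquad H_t=\begin{pmatrix}A_t&J_t\\J_t&A_t\end{pmatrix}.$$
The diagonal entries of $H_t$ lie in $\{1,\kappa\}$. Its off-diagonal part has relative norm $\rho$.

We choose the directions while simulating the method. When it produces $x_t=(x_t',x_t'')$, choose $v_t$ orthogonal to both halves of each of $x_0,\dots,x_t$. There are at most $2T+2<n$ constraints, so this is possible. For $t<T$, answer
$$g_t=\big(A_t(x_t'-\bar z_t),\ A_t(x_t''-\bar z_t)\big).$$

At the end, both halves of $x_t$ are orthogonal to $v_s$ for every $s\ge t$. Hence $J_tx_t'=J_tx_t''=0$. By (6.1), all answers are the true gradients of the resulting instance.

The output is orthogonal to $(v_T,v_T)$, while $\langle z_0,v_T\rangle=q^T$. Therefore $\|x_T-x^\star\|\ge q^T\|x^\star\|$. A diagonal matrix is block diagonal for every partition, so the bound on $T_\varepsilon^{(b)}$ follows. Appendix B treats randomized methods and completes Theorem 2.1(iii). □

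## 7 Conclusion

Under arbitrary changes in curvature, the cost of coordinate coupling is $2\rho^2\kappa/(1-\rho^2)$ evaluations per unit of $\log(1/\varepsilon)$, to leading order whenever this quantity dominates $\log^2(2\kappa)$. A two-buffer coordinatewise rule attains that order. Curvature inside blocks contributes a separate additive cost, nearly linear in the block size.

We have not determined the optimal logarithmic terms, which matter when $B$ is small. Both methods use $\mu$, $L$ and $\rho$. The block method requires integrals in dimension $b$, and we bound only its number of gradient evaluations. Our lower bounds use nonstationary sequences, so independent, identically distributed Hessians may allow a faster rate.

## A Details of the sharp upper bound

We prove Lemma 5.2 for a block of dimension $b'\le b$. We first show that a smoothed minimum of $W_t$ stays above $K\tau_t$. We then compare it with the true minimum.

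### A.1 Facts about log-concave densities

Suppose $W-\|z\|^2$ is convex and $\tau>0$. Expectations refer to the density proportional to $\exp(-W/\tau)$. Define
$$\Phi(W,\tau)=-\tau\log\Big[(\pi\tau)^{-b'/2}\int\exp(-W(z)/\tau)\,dz\Big].$$
We use three facts.

**(F1)** *$\Phi(W,\tau)\ge\min W$, and $\Phi$ is nondecreasing in $\tau$.* The first claim follows from $W(z)\ge\min W+\|z-\arg\min W\|^2$. For the second, differentiation gives $\partial_\tau\Phi=\frac{b'}2\log(\pi\mathrm e\tau)-\mathrm{Ent}$, where $\mathrm{Ent}$ is the differential entropy. This is nonnegative by (5.3), since Gaussians maximize entropy at given covariance.

**(F2)** *$\mathbb E\exp\langle v,z-\mathbb Ez\rangle\le\exp(\tau\|v\|^2/4)$.* Indeed, (5.3) also holds after adding a linear function to $W$. It therefore bounds the Hessian of the logarithmic moment generating function.

**(F3)** *There is a universal $C_0\ge1$ such that every nonzero linear functional $X$ of $z-\mathbb Ez$ satisfies $\mathbb E\exp(|X|/(C_0\mathbb E|X|))\le2$.* This is the standard exponential-moment form of Borell's lemma (Borell, 1974).

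Write $\beta=\mathbb E|X|$. Using $s^2\le2\exp(s)$ for $s\ge0$, (F3) gives

$$\mathbb EX^2\le4C_0^2\beta^2,\qquad\text{and}\qquad \mathbb E\big[X^2\exp(2|X|)\big]\le16C_0^2\beta^2\ \text{ if }\beta\le\frac1{4C_0}. \tag{A.1}$$

We choose
$$p_0=\frac1{64C_0^2},\qquad c_1=\delta^2p_0,\qquad c_2=\min\Big\{\theta-\theta^{3/2},\ (1-\sqrt\theta)\,p_0\big(1-\exp(-\delta c_1)\big)\Big\}.$$

### A.2 The smoothed minimum

We prove by induction that

$$\Phi(W_t,\tau_t)\ge K\tau_t\qquad\text{whenever }\tau_t>0. \tag{A.2}$$

*The first nonzero response.* Suppose $\tau_t=0$ and $h_t\ne0$. All earlier responses vanished, so $W_t\ge\|z-x_0\|^2$ and $x_t=x_0$. The round is heavy, and
$$W_{t+1}\ge\|z-x_0\|^2+\theta(\|h_t\|^2+2\ell_t)\ge(\theta-\theta^2)\|h_t\|^2\ge K\tau_{t+1}.$$
Now (F1) gives (A.2).

Suppose next that $\tau=\tau_t>0$, and omit the time index. We have
$$\Phi(W+\theta\psi,\tau)-\Phi(W,\tau)=-\tau\log\mathbb E\exp(-\theta\psi/\tau).$$
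By (5.2) and the monotonicity in (F1), it suffices to show that this is at least $c_2(\|h\|^2+\tau\mathbf 1\{\text{heavy}\})$. The case $h=0$ is immediate.

*Light rounds.* Put $X=2\theta(1+m)\ell/\tau$. Then $\mathbb EX=0$ and $\beta=\mathbb E|X|\le2c_1$. Since $m/(1+m)\ge\delta$,
$$\theta\psi/\tau\ge\theta\|h\|^2/\tau+X+\delta^2|X|.$$
The inequality $\exp(s)\le1+s+\frac12s^2\exp|s|$ and (A.1) give
$$\mathbb E\exp(-X-\delta^2|X|)\le1-\delta^2\beta+32C_0^2\beta^2\le1.$$
The increase in $\Phi$ is therefore at least $\theta\|h\|^2\ge c_2\|h\|^2$.

*Heavy rounds.* Since $\mathbb E\ell=0$, we have $\mathbb E\ell_+=\frac12\mathbb E|\ell|$. The Paley–Zygmund inequality and (A.1) give
$$\Pr\big(\ell_+\ge\tfrac14\mathbb E|\ell|\big)\ge\frac{(\mathbb E\ell_+)^2}{4\,\mathbb E\ell^2}\ge p_0.$$
On this event, $4m\ell_+/\tau\ge\delta c_1$, because the round is heavy. Hölder's inequality gives
$$\mathbb E\exp\Big(-\frac{2\theta\ell+4\theta m\ell_+}\tau\Big)
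\le\Big[\mathbb E\exp\Big(-\frac{2\sqrt\theta\,\ell}\tau\Big)\Big]^{\sqrt\theta}
\Big[\mathbb E\exp\Big(-\frac{4\theta m\ell_+}{(1-\sqrt\theta)\tau}\Big)\Big]^{1-\sqrt\theta}.$$
By (F2), the first factor is at most $\exp(\theta^{3/2}\|h\|^2/\tau)$. Since $\theta\ge1-\sqrt\theta$, the second is at most
$$\big[1-p_0(1-\exp(-\delta c_1))\big]^{1-\sqrt\theta}\le\exp(-c_2).$$
The increase in $\Phi$ is at least $(\theta-\theta^{3/2})\|h\|^2+c_2\tau$. This proves (A.2).

### A.3 The true minimum

If $G=0$, Lemma 5.2 is immediate. Otherwise, $\tau=\tau_N\ge c_2G^2/K\ge c_2G^2/\kappa$.

The function $W_N$ is the sum of an isotropic quadratic with leading coefficient at most $1+N/B\le2$ and a convex function with Lipschitz constant at most $4mNG\le\Lambda:=4\kappa^2G$. At the minimizer $z^\circ$ of $W_N$, the gradient of the quadratic has norm at most $\Lambda$. Hence
$$W_N(z^\circ+v)-\min W_N\le2\|v\|^2+2\Lambda\|v\|\le\tau+(2+\Lambda^2/\tau)\|v\|^2.$$
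We have $\Lambda^2/\tau\le16\kappa^5/c_2$. Gaussian integration therefore gives
$$\Phi(W_N,\tau)\le\min W_N+\tau\Big[1+\frac b2\log\Big(2+\frac{16\kappa^5}{c_2}\Big)\Big]=\min W_N+\frac{K\tau}2.$$
By (A.2), $\min W_N\ge K\tau/2\ge c_2G^2/2$. □

## B Details of the lower bound for randomized methods

Random directions are only approximately orthogonal to the queries, and exact gradients could expose them. We mask this leakage with a small Gaussian matrix. No bound on the size of the queries is assumed.

### B.1 A random instance

Fix $T$ and $\varepsilon<q^T$. Choose $\mu<\mu'<L'<L$ and $0<\rho'<\rho$ so that the corresponding value $q'$ still satisfies $\varepsilon<(q')^T$. Rescale so that $\mu'=1$. Use the objects of Section 6.1 for these primed parameters, and write $q$ for $q'$.

Draw each $v_t$ independently and uniformly from the unit sphere of its group. Let $Z_t=(Y_t+Y_t^\top)/\sqrt{2p}$, where the $Y_t$ are independent $p\times p$ standard Gaussian matrices. With $\zeta=(\rho-\rho')/3$, set
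$$x^\star=z_0,\qquad H_t=A_t^{1/2}(I+E_t+\zeta Z_t)A_t^{1/2}.$$

Let $n\to\infty$ with all other parameters fixed. In probability, $\|Z_t\|_{\rm op}\to2$, and the largest absolute diagonal entries of $E_t$ and $Z_t$ tend to zero. Thus the diagonal of $H_t$ is $A_t(I+o(1))$, and its relative off-diagonal norm is at most $\rho'+2\zeta+o(1)$. With probability tending to one, the instance is admissible for $(\mu,L,\rho)$, with $\operatorname{diag}F_t=0$.

Fix any randomized method for each $n$, extended arbitrarily to inadmissible responses. Its seed is independent of the instance.

### B.2 Comparison with uninformative responses

Put $y=A_t^{1/2}(x_t-z_0)$. By (6.1),

$$A_t^{-1/2}g_t=A_t^{1/2}(x_t-\bar z_t)+E_tA_t^{1/2}x_t+\zeta Z_ty. \tag{B.1}$$

Given the seed, the directions and the past, $Z_ty$ is centered Gaussian with covariance $(\|y\|^2I+yy^\top)/p$.

Define a reference experiment by replacing the last two terms of (B.1) with fresh Gaussian noise of covariance $\zeta^2s_t^2I/p$, where
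$$s_t^2=\|A_t^{1/2}(x_t-\bar z_t)\|^2+q^{2t+2}.$$
In the reference experiment, $x_t$ is independent of $v_t,\dots,v_T$. Therefore
$$\xi_t=\sqrt p\,\max_{s\ge t}|\langle x_t,v_s\rangle|/\|x_t\|$$
has second moment at most $(T+1)^2$ there. We set $\xi_t=0$ if $x_t=0$.

We compare the two conditional response laws at a history with $\xi_t\le R$. Since $s_t\ge q^T$ and $s_t\ge\|x_t\|-1$, we have $\|x_t\|\le(1+q^{-T})s_t$. Hence, uniformly over such histories,
$$\|E_tA_t^{1/2}x_t\|=O(Rs_t/\sqrt p),\qquad
\|y\|^2=s_t^2-2q^{t+1}\langle x_t,z_{t+1}\rangle=s_t^2\big(1+O(R/\sqrt p)\big).$$
The eigenvalues $\lambda_j$ of the true covariance relative to the reference covariance are thus $1+O(R/\sqrt p)$, apart from one equal to $2+O(R/\sqrt p)$. For fixed $R$ and large $n$, the relative entropy of the true law from the reference law is

$$\mathrm{KL}=\frac{p\|E_tA_t^{1/2}x_t\|^2}{2\zeta^2s_t^2}+\frac12\sum_j(\lambda_j-1-\log\lambda_j)=O(1+R^2). \tag{B.2}$$

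### B.3 Completing the lower bound

Let $\mathbb P_t$ and $\mathbb Q_t$ be the true and reference laws of the seed, all directions and the first $t$ responses. We claim that, for every sequence of events $\mathcal A_n$,

$$\mathbb Q_t(\mathcal A_n)\to0\quad\Longrightarrow\quad\mathbb P_t(\mathcal A_n)\to0. \tag{B.3}$$

The laws agree at $t=0$. Assume (B.3) at time $t$. Since $\xi_t$ is bounded in probability under $\mathbb Q_t$, it is also bounded in probability under $\mathbb P_t$. By (B.2), so is the conditional relative entropy.

Suppose $\mathbb Q_{t+1}(\mathcal A_n)\to0$. Let $\beta_n$ be the reference probability of $\mathcal A_n$ given the seed, the directions and the first $t$ responses. Then $\beta_n\to0$ in $\mathbb Q_t$-probability, and hence in $\mathbb P_t$-probability. By the data-processing inequality, the true conditional probability of $\mathcal A_n$ is at most $(\mathrm{KL}+\log2)/\log(1/\beta_n)$. This tends to zero in probability. Bounded convergence gives (B.3) at time $t+1$.

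It follows that $\xi_T$ is bounded in probability in the true experiment. If $\|x_T\|\ge2$, the error is at least $1$. Otherwise,
$$\|x_T-x^\star\|\ge q^T-|\langle x_T,v_T\rangle|\ge q^T-2\xi_T/\sqrt p.$$
Since $\|x^\star\|=1$, the probability of success tends to zero. This remains true after conditioning on admissibility, and it holds for every sequence of methods.

For large $n$, averaging therefore gives each method one admissible instance, fixed independently of its seed, with success probability less than $\beta$. Other large dimensions follow by adding decoupled coordinates with minimizer zero. □

## C Complexity in a fixed dimension

We prove Theorem 2.1(iv). Again let $\mu=1$ and $x_{\rm in}=0$.

**Lemma C.1.** *Let $\kappa\ge4$, and let $n$ be an integer with $1\le n\le\min\{d,1+\rho^2\kappa/16\}$. Every deterministic method that always succeeds needs at least $n\log_4(1/\varepsilon)$ evaluations. This holds even with $D_t$ diagonal, $\operatorname{diag}F_t=0$, and $F_t$ supported on $n$ prescribed coordinates.*

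*Proof.* Give all other coordinates curvature $1$ and minimizer $0$. On the $n$ prescribed coordinates, maintain a box $\prod_jI_j$ of possible minimizers, initially $[-1,1]^n$.

At a query $x$, choose an index $i$ and an endpoint $a$ of $I_i$ that maximize $r=|x_i-a|$. Replace $I_i$ by its quarter containing $a$. Answer with $g_i=\operatorname{sign}(x_i-a)\,\kappa r/4$, and with zero in the other $n-1$ coordinates.

Let $z$ be in the new box, and put $e=x-z$. The old interval had length at most $2r$, so $r/2\le|e_i|\le r$, and $e_i$ has the sign of $g_i$. Also $|e_j|\le r$ for all $j$. Thus $f=e_{-i}/e_i$ satisfies $\|f\|^2\le4(n-1)\le\rho^2\kappa/4$. With coordinate $i$ listed first, set
$$H=\begin{pmatrix}\lambda&-f^\top\\-f&I\end{pmatrix},\qquad \lambda=\frac{\kappa r}{4|e_i|}+\|f\|^2\in\Big[\frac\kappa4,\frac{3\kappa}4\Big].$$
Then $He=g$, and the relative coupling is $\|f\|/\sqrt\lambda\le\rho$. Every point of the final box is therefore consistent with all answers.

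After $T$ queries, the box has volume $2^n4^{-T}$. By the arithmetic–geometric mean inequality, its diameter is at least $2\sqrt n\,4^{-T/n}$. Some corner is at distance at least $\sqrt n\,4^{-T/n}$ from the output, and that corner has norm at most $\sqrt n$. Success forces $4^{-T/n}\le\varepsilon$. □

*Lower bound in Theorem 2.1(iv).* Lemma C.1 directly gives
$$T_\varepsilon(\mathcal P)\ge\min\{d,\rho^2\kappa/16\}\log_4(1/\varepsilon).$$
Next apply it inside a largest block, with ratio $\kappa/3$ and coupling $1/2$, and multiply the Hessians by $2$. The resulting matrices are block diagonal with spectrum in $[1,\kappa]$. They are admissible with $F_t=0$, so
$$T_\varepsilon(\mathcal P)\ge\min\{b,\kappa/192\}\log_4(1/\varepsilon).$$
Since $Q\le\min\{d,\rho^2\kappa\}+\min\{b,\kappa\}$, the lower bound follows.

*Upper bound in Theorem 2.1(iv).* For $\rho\le1/2$, three methods are available.

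- Gradient descent needs $O(\kappa\log(1/\varepsilon))$ evaluations.
- Theorem 2.1(ii) gives $O((b+\rho^2\kappa)\log^2(\kappa)\log(1/\varepsilon))$.
- Every admissible Hessian is also admissible for a single block of size $d$, with parameters $(\mu/2,3L/2)$ and zero coupling. For this class, Theorem 2.1(ii) gives $O(d\log^2(\kappa)\log(1/\varepsilon))$.

Using the best of the three completes the proof. □
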